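\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand\eps\varepsilon
\newcommand\ph\varphi
\newcommand\speps{{\rm spec}_\eps}
\newcommand\Speps{{\rm Spec}_\eps}
\newcommand\Stab{{\rm Stab}}
\newcommand\dist{{\rm dist}}
\newcommand\diag{{\rm diag}}
\newcommand\clos{{\rm clos}\,}
\newcommand\BDO{{\rm BDO}}
\newcommand\BDS{{\rm BDS}}
\newcommand\dH{d_{\rm H}}
\newcommand\ii{{\rm i}}
\newcommand\C{{\mathbb C}}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\cA{{\mathcal A}}
\newcommand\cB{{\mathcal B}}
\newcommand\cH{{\mathcal H}}
\newcommand\cS{{\mathcal S}}
\newcommand\head[1]{\par\medskip\noindent{\bf #1\ }}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
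\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\bf Finite sections: convergence rates for norms,\\
condition numbers and pseudospectra\\ of band-dominated sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
For a band-dominated sequence $(A_n)$, Lindner and Schmeckpeper expressed the upper limits of $\|A_n\|$, $\|A_n^{-1}\|$ and $\Speps A_n$ through its stability indicators. We turn these three formulas into error bounds that hold for every $n$. The setting is $\ell^p(\Z^d,Y)$ with $1\le p\le\infty$, where $Y$ is any Banach space for the first two bounds and a Hilbert space for the third. If the sequence is uniformly banded and $A_n$ has the same patches of radius $N$ as the indicators, the error is $O(N^{-2})$ for the norms and, in the stable case, for the norms of the inverses and the condition numbers. For the pseudospectra it is $O(1/(\eps N))$ in Hausdorff distance, at every level $\eps\in(0,1]$. These orders are optimal for $1<p<\infty$. We also extend the pseudospectral formula to rich sequences on $\ell^\infty(\Z^d,Y)$ with complex uniformly convex $Y^*$, and we determine the finite-dimensional $Y$ for which it always holds on $\ell^1(\Z,Y)$ and on $\ell^\infty(\Z,Y)$.
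\end{quote}

\noindent
{\it Mathematics subject classification (2020):} 47A10; Secondary 47A58, 47B36, 46B20.\\
{\it Keywords and phrases:} finite sections, convergence rate, condition number, pseudospectrum

\section{Introduction}
Suppose that an infinite matrix $A$ is replaced by finite matrices $A_n$, indexed by $\{-n,\dots,n\}^d$, and that one computes $\|A_n^{-1}\|$ or plots the pseudospectrum
$\Speps A_n=\{\lambda\in\C:\|(A_n-\lambda)^{-1}\|\ge1/\eps\}$.
The outcome reflects both $A$ and the cut at the boundary. To interpret it, one has to know what is being approximated and how large the error is. For band-dominated sequences the first point is well understood. This paper is about the second.

\head{Stability indicators.}
Let $\cB$ be the set of {\sl stability indicators} of $(A_n)$, that is, of the entrywise limits of translates of the $A_n$ along subsequences (see Section~\ref{sec:seq}). The main result of Lindner and Schmeckpeper \cite{LSch} is that, for $(A_n)$ in the algebra $\BDS$ of band-dominated sequences on $\ell^p(\Z^d)$,
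\begin{eqnarray}
\limsup\|A_n\|&=&\max_{B\in\cB}\|B\|,\label{eq:LS1}\\
\limsup\|A_n^{-1}\|&=&\max_{B\in\cB}\|B^{-1}\|,\label{eq:LS2}\\
\limsup\Speps A_n&=&\bigcup_{B\in\cB}\Speps B,\qquad\eps>0,\label{eq:LS3}
\end{eqnarray}
together with versions for subsequences. Here $\|B^{-1}\|:=\infty$ if $B$ is not invertible, and $(A_n)$ is called {\sl stable} if \eqref{eq:LS2} is finite. We address four questions:

\medskip\noindent
\begin{tabular}{p{5mm}ll}
&(Q1)&How large are the errors in \eqref{eq:LS1}--\eqref{eq:LS3} for a given $n$?\\
&(Q2)&Which rates of convergence are best possible?\\
&(Q3)&Does \eqref{eq:LS3} hold on $\ell^\infty(\Z^d,Y)$ with $\dim Y=\infty$?\\
&(Q4)&Is the supremum of $\kappa(B)=\|B\|\|B^{-1}\|$ over $B\in\cB$ attained?
\end{tabular}

\medskip\noindent
The last two were left open in \S8.2 and \S4.4 of \cite{LSch}.

\head{Our results.}
We compare two arbitrary bounded families $\cA$ and $\cB$ of band-dominated operators on spaces $\ell^p(\Omega,Y)$, $\Omega\subseteq\Z^d$. In applications, $\cA$ is a single $A_n$ or a tail $\{A_m:m\ge n\}$, and $\cB$ is a set of stability indicators. Put $\mu(A):=1/\|A^{-1}\|$ and
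\[
\|\cA\|:=\sup_{A\in\cA}\|A\|,\qquad \mu(\cA):=\inf_{A\in\cA}\mu(A),\qquad
\Speps\cA:=\{\lambda\in\C:\mu(\cA-\lambda)\le\eps\}.
\]
Two kinds of data enter the bounds; both are defined in Section~\ref{sec:tools}. One is the Hausdorff distance $\Delta_N(\cA,\cB)$ between the sets of {\sl patches} of radius $N$ of the two families. The other consists of the first and second {\sl moduli of smoothness}, which measure off-diagonal decay.

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty]$, let $Y$ be a complex Banach space, and let $\cA,\cB$ be families as above with norms at most $M$. For $N\in\N$ put
\[
\omega_1:=\omega_1(\cA\cup\cB,\tfrac1N),\qquad
\omega_2:=\omega_2(\cA\cup\cB,\tfrac1N),\qquad
\eta:=\Delta_N(\cA,\cB)+\omega_2 .
\]
Then, with a constant $C$ that only depends on $d$,
\begin{eqnarray}
\big|\,\|\cA\|-\|\cB\|\,\big|&\le& C\eta,\label{eq:R1}\\
|\mu(\cA)-\mu(\cB)|&\le& C\Big(\eta+\frac{\omega_1^2}{\mu_*}\Big)
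\quad\text{if }\ \mu_*:=\max\{\mu(\cA),\mu(\cB)\}>0.\label{eq:R2}
\end{eqnarray}
If $Y$ is a Hilbert space, for example $Y=\C$, then also
\begin{equation}\label{eq:R3}
\dH(\Speps\cA,\Speps\cB)\ \le\ C(M+\eps)\Big(\sqrt{\frac\eta\eps}+\frac{\omega_1}\eps\Big)
\qquad\text{for every }\eps>0.
\end{equation}
\end{theorem}

For operators of bandwidth $w$ with $\Delta_N(\cA,\cB)=0$, and for $\eps\le M$, the three right-hand sides are bounded by constant multiples of
\begin{equation}\label{eq:band}
\frac{Mw^2}{N^2},\qquad\frac{M^2w^2}{\mu_*N^2}\qquad\text{and}\qquad\frac{M^2w}{\eps N}.
\end{equation}
For finite sections of periodic or linearly repetitive band operators on $\Z$, one can take $N$ proportional to $n$ (Corollary~\ref{cor:rates}). For a general rich sequence in $\BDS$, the bounds tend to zero as first $n\to\infty$ and then $N\to\infty$. Together with the known fact that the extrema over $\cB$ are attained, this gives back \eqref{eq:LS1}--\eqref{eq:LS3} (Corollary~\ref{cor:limsup}).

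This answers (Q1). As to (Q2), all three orders in $N$ in \eqref{eq:band}, and the factors $1/\mu_*$ and $1/\eps$, are attained on $\ell^p(\Z)$ for each $p\in(1,\infty)$; see Example~\ref{ex:Laurent} and Proposition~\ref{prop:sharp}. We do not claim that the orders in \eqref{eq:band} are optimal for $p\in\{1,\infty\}$.

The answer to (Q3) is yes for rich sequences if $Y^*$ is complex uniformly convex. For $d=1$ and $\dim Y<\infty$ this condition is also necessary (Theorem~\ref{thm:Y}). The answer to (Q4) is no (Example~\ref{ex:kappa}).

\head{A remark on the level $\eps$.}
An inclusion of the form $\Speps\cA\subseteq{\rm Spec}_{\eps+\delta}\,\cB$ does not by itself locate $\Speps\cA$ within $O(\delta)$ of $\Speps\cB$. Near a critical point of the resolvent norm, a change of level by $\delta$ can move the boundary by about $\sqrt\delta$. The rate $1/N$ in \eqref{eq:band} holds at all levels, including the critical ones, because the error in \eqref{eq:R2} is of second order.

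\head{History: the limit formulas.}
For Toeplitz and Wiener--Hopf operators, formulas like \eqref{eq:LS1}--\eqref{eq:LS3} are due to B\"ottcher \cite{Bo94} and, for $p\ne2$, to B\"ottcher, Grudsky and Silbermann \cite{BGS}. The band-dominated theory was developed in \cite{RRS,SeiSil,LSei,HLS} and brought to the above form in \cite{LSch}.

\head{More history: error bounds.}
Speed estimates for norms of Toeplitz matrices and their inverses can be found in \cite{BGKS} and \cite[Ch.~5, 6]{BG}. For variable coefficients, Chandler-Wilde, Chonchaiya and Lindner \cite{CCL} enclose pseudospectra on $\ell^2$ by those of patches, at the cost of raising $\eps$ by $O(1/N)$. See \cite{HMT} for related work, \cite{CLS,BLW} for recent extensions to groups and to unbounded operators, and \cite{GGGLU} for the comparison of operators with common subwords. For selfadjoint operators, bounds on the Hausdorff distance of spectra are in \cite{BBC}. For band operators on $\ell^2$, a second order bound for the norm and the lower norm can be read off from the IMS localization formula \cite[\S3.1]{CFKS} applied to $A^*A$.

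\head{What is new here?}
To our knowledge, the following are new: the second order bounds on all of $\BDS$, uniformly in $p$ and $Y$; the Hausdorff bound \eqref{eq:R3} for non-normal operators, with the matching example; and the answers to (Q3) and (Q4). There is no conflict with the optimality of the order $1/N$ shown in \cite{CCL}: the second expression in \eqref{eq:band} has that order when $\mu_*$ is of size $1/N$.

Several ingredients are borrowed. We measure off-diagonal decay through a group of modulations, as in Gr\"ochenig and Klotz \cite{GK}. Gluing local inverses and averaging with $p$-th and $q$-th roots of a partition of unity are standard in limit operator theory \cite{RRS,SW}. Lemma~\ref{lem:growth} is a quantitative form of the argument of Globevnik \cite{Glo} and Shargorodsky \cite{Sha}; see \cite{CGJ} for growth estimates in Hilbert space. The counterexample in Section~\ref{sec:Y} builds on the weighted shift in \cite{Sha}.

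\section{Two examples}
In this section $d=1$ and $Y=\C$. We write $S$ for the forward shift and $P_n$ for the projection onto the coordinates $-n,\dots,n$. Further, $A|_{k..}$ and $A|_{..k}$ are the compressions of $A$ to $\{j\ge k\}$ and $\{j\le k\}$.

\begin{example}[\bf Laurent operators]\label{ex:Laurent}
Let $L=(a_{j-k})$ be band-dominated and $L_n=P_nLP_n$. Up to translation, the indicators are $\cB=\{L,L|_{0..},L|_{..0}\}$. A window of radius $n$ reaches beyond at most one end of $L_n$, so that $\Delta_n(L_n,\cB)=0$. The moduli $\omega_1,\omega_2$ are the usual moduli of smoothness of the symbol in the multiplier norm.

Suppose that $L$ is banded, or that $p=2$ and the symbol is $C^2$. Then Theorem~\ref{thm:main} gives $\|L_n\|=\|L\|+O(n^{-2})$ and $\dH(\Speps L_n,\Speps\cB)=O(1/n)$ for each $\eps>0$. If $(L_n)$ is stable then $\|L_n^{-1}\|$ and $\kappa(L_n)$ converge with error $O(n^{-2})$.

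The term $\omega_2$ has the right size. Take $a_0=0$ and $a_k=|k|^{-1-\alpha}$ for $k\ne0$, where $0<\alpha<2$, and put $s:=\sum a_k$. Then $s=\|\cB\|$ lies in the spectrum of $L$, and
\[
\omega_2(L,t)\ \le\ \sum_k a_k\min\{4,k^2t^2\}\ =\ O(t^\alpha).
\]
All row and column sums of $L_n$ are at most $s-\sum_{|k|>2n}a_k$. Hence $\|L_n\|\le s-cn^{-\alpha}$ for all $p$, with some $c>0$. For $\alpha=2$ take $L=S+S^{-1}$ and $s=2$ instead. The norm of $L_n$ on $\ell^2$ is $2\cos\frac\pi{2n+2}$, and the Riesz--Thorin theorem gives $\|L_n\|\le s-cn^{-2}$ for $1<p<\infty$, with $c=c(p)>0$.

In both cases $\mu(L_n-s-1)\ge1+cn^{-\alpha}$, whereas $\mu(\cB-s-1)=1$. Since compression does not increase norms, the condition numbers of $L_n-s-1$ also have an error of order at least $n^{-\alpha}$.
\end{example}

\begin{example}[\bf a hole that closes slowly]\label{ex:hole}
Fix $\eps\in(0,\frac14]$ and put
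\[
A:=V-(1-\eps)S,\qquad V:=\diag(e^{2\pi\ii j/3})_{j\in\Z}.
\]
Along $n\in3\N$, the indicators of $P_nAP_n$ are, up to translation, $\cB=\{A,A|_{0..},A|_{..0}\}$. A Neumann series shows $\mu(\cB)\ge\eps$. Multiplication from both sides by suitable unimodular diagonal matrices turns $A$ into $I-(1-\eps)S$. Hence $\mu(\cB)=\mu(A)=\eps$ and $0\in\Speps\cB$.

In Section~\ref{sec:sharp} we show, for $1<p<\infty$ and large $n$, that $\Speps(P_nAP_n)$ misses the disc of radius $c/(\eps n)$ around $0$, where $c=c(p)>0$. By \eqref{eq:band}, no larger order is possible.
\end{example}

\section{Tools and notations}\label{sec:tools}
Throughout, $1/p+1/q=1$, $Y\ne\{0\}$ is a complex Banach space, $|\cdot|$ is the maximum norm on $\R^d$, and $\dH$ is the Hausdorff distance. Unless stated otherwise, $C$ denotes constants that only depend on $d$.

\head{Operators and families.}
For $\varnothing\ne\Omega\subseteq\Z^d$ put $X_\Omega:=\ell^p(\Omega,Y)$ and $X'_\Omega:=\ell^q(\Omega,Y^*)$. We identify scalar functions with their multiplication operators, and $P_F$ is multiplication by the characteristic function of $F$. A {\sl band operator} of bandwidth at most $w$ acts on $X_\Omega$ by a matrix with uniformly bounded entries $T_{jk}\in L(Y)$ that vanish for $|j-k|>w$. The norm closure of the band operators is the algebra $\BDO(\Omega)$. For band operators, and hence on $\BDO(\Omega)$,
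\begin{equation}\label{eq:finsupp}
\|T\|=\sup\{|\langle Tx,y\rangle|:\ x\in X_\Omega,\ y\in X'_\Omega\text{ finitely supported unit vectors}\}.
\end{equation}
We use \eqref{eq:finsupp} as the definition of the norm of an arbitrary matrix. It shows that the transpose $T':=(T_{kj}^*)_{j,k}$ acts on $X'_\Omega$ with $\|T'\|=\|T\|$. Transposition reverses products. For all $p$ and $Y$, the inverse of an invertible $T\in\BDO(\Omega)$ is in $\BDO(\Omega)$; see \cite{RRS} or \cite[Thm.~21]{Sei}, after extending $T$ to $\Z^d$ by the identity. Recall also that $|\mu(A)-\mu(B)|\le\|A-B\|$.

A {\sl family} is a nonempty bounded set $\cA$ of operators $A\in\BDO(\Omega_A)$, where $\Omega_A$ may depend on $A$. Besides $\Speps\cA$ we use $\speps\cA:=\{\lambda:\mu(\cA-\lambda)<\eps\}=\bigcup_{A\in\cA}\speps A$.

\head{Patches.}
Our patches record the shape of the index set, so that they distinguish the boundary from the interior.

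\begin{definition}
The {\sl $N$-patch} of $A\in\BDO(\Omega)$ at $k\in\Omega$ is the matrix $(A_{k+i,k+j})$, indexed by $i,j\in(\Omega-k)\cap[-N,N]^d$. The distance between two patches is the operator norm of their difference if the index sets agree, and $\infty$ otherwise. For families $\cA,\cB$, let $\delta_N(\cA,\cB)$ be the supremum, over all $N$-patches of members of $\cA$, of their distance to the set of $N$-patches of members of $\cB$. Put $\Delta_N(\cA,\cB):=\max\{\delta_N(\cA,\cB),\delta_N(\cB,\cA)\}$.
\end{definition}

\head{Moduli of smoothness.}
For $\theta\in\R^d$ let $U_\theta$ be multiplication by $j\mapsto e^{\ii\theta\cdot j}$, and put $T_\theta:=U_\theta TU_{-\theta}$. This operator has entries $e^{\ii\theta\cdot(j-k)}T_{jk}$. Define
\[
\omega_1(T,t):=\sup_{|\theta|\le t}\|T_\theta-T\|,\qquad
\omega_2(T,t):=\sup_{|\theta|\le t}\|T_\theta-2T+T_{-\theta}\|,
\]
and take suprema over $T$ for a family. Subtracting a scalar $\lambda$ from all operators changes neither the moduli nor $\delta_N$. Compression does not increase the moduli. For $\nu=1,2$, telescoping gives
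\begin{equation}\label{eq:dilate}
\omega_\nu(T,st)\le(1+s)^\nu\,\omega_\nu(T,t),\qquad s,t>0 .
\end{equation}
If $T$ has bandwidth $w$ then Bernstein's inequality for $s\mapsto T_{s\theta}$ gives $\omega_\nu(T,t)\le(dwt)^\nu\|T\|$, which explains \eqref{eq:band}. It follows that $\theta\mapsto T_\theta$ is norm continuous for every band-dominated $T$. If this map is smooth, we write $\partial_lT$ for its $l$-th partial derivative at $0$.

\begin{lemma}\label{lem:comm}
Let $f\in C_c^\infty(\R^d)$, $k\in\Z^d$ and $\zeta(j):=f((j-k)/N)$. Then $\|[\zeta,T]\|\le C_f\,\omega_1(T,\frac1N)$ for all $T\in\BDO(\Omega)$, where $C_f$ only depends on $f$.
\end{lemma}
\begin{proof}
Write $f(z)=\int\hat f(\xi)e^{\ii\xi\cdot z}d\xi$. Entrywise, $[\zeta,T]=\int\hat f(\xi)e^{-\ii\xi\cdot k/N}[U_{\xi/N},T]\,d\xi$. By \eqref{eq:dilate}, $\|[U_{\xi/N},T]\|=\|T_{\xi/N}-T\|\le(1+|\xi|)\,\omega_1(T,\frac1N)$. Now use \eqref{eq:finsupp}.
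\end{proof}

The next lemma is the classical Jackson--Steklov construction.

\begin{lemma}\label{lem:smooth}
For each $N\in\N$ there is a probability measure $\sigma$ on $\R^d$ such that, for all $T\in\BDO(\Omega)$, the operator $T^\flat:=\int T_\theta\,d\sigma(\theta)$ has bandwidth at most $N/8$ and
\[
\|T-T^\flat\|\le C\omega_2(T,\tfrac1N),\qquad
\|\partial_lT^\flat\|\le N\omega_1(T,\tfrac1N),\qquad
\|\partial_l^2T^\flat\|\le N^2\omega_2(T,\tfrac1N).
\]
The map $T\mapsto T^\flat$ does not increase norms of compressions, moduli or distances of patches.
\end{lemma}
\begin{proof}
Let $\xi$ be a random variable with density proportional to $(\sin(s/32)/s)^4$. It is symmetric with finite variance, and its characteristic function vanishes outside $[-\frac18,\frac18]$. Let $u_1,u_2$ be uniform on $[-\frac12,\frac12]$, with $\xi,u_1,u_2$ independent. Let $\sigma$ be the $d$-fold product of the law of $(\xi+u_1+u_2)/N$. This gives the bandwidth. By symmetry and \eqref{eq:dilate},
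\[
\|T^\flat-T\|=\tfrac12\Big\|\int(T_\theta-2T+T_{-\theta})\,d\sigma\Big\|
\le\tfrac12\,\omega_2(T,\tfrac1N)\int(1+N|\theta|)^2d\sigma\le C\omega_2(T,\tfrac1N).
\]
Differentiating the average over $u_1$ in the $l$-th coordinate shows that $\partial_lT^\flat$ is an average of operators $N(T_{e_l/N}-T)_\theta$. Using $u_2$ as well, $\partial_l^2T^\flat$ is an average of operators $N^2(T_{e_l/N}-2T+T_{-e_l/N})_\theta$. The last assertion holds because $T\mapsto T^\flat$ is a linear contraction that commutes with compressions, translations and the maps $T\mapsto T_\theta$.
\end{proof}

\head{Localization of the norm.}
The following lemma has no first order term because the cut-off functions in its proof are even.

\begin{lemma}\label{lem:local}
Let $T\in\BDO(\Omega)$ be such that $\theta\mapsto T_\theta$ is $C^2$ in norm, and let $r>0$. Then
\[
\|T\|\ \le\ \sup_F\|P_FTP_F\|+Cr^{-2}\max_l\|\partial_l^2T\|,
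\]
where $F$ runs through the subsets of $\Omega$ of diameter at most $r$.
\end{lemma}
\begin{proof}
For a function $f$ on $\Z^d$, let $f\circ T$ be the matrix $(f(j-k)T_{jk})$. Suppose that $f(z)=(\ph*\psi)(az_l)$, where $a\in\R$ and $\ph,\psi$ are even, bounded and compactly supported functions on $\R$. Put $\ph_s(j):=\ph(aj_l-s)$ and $\psi_s(j):=\psi(aj_l-s)$. For finitely supported $x,y$,
\begin{equation}\label{eq:average}
\langle(f\circ T)x,y\rangle=\int\langle T\ph_sx,\psi_sy\rangle\,ds .
\end{equation}
The function $s\mapsto\|\ph_sx\|$ has $L^p$-norm $\|\ph\|_p\|x\|$, and similarly for $\psi$, $y$ and $q$. So H\"older's inequality gives, for any matrix $T$,
\begin{equation}\label{eq:schur}
\|f\circ T\|\le\|\ph\|_p\|\psi\|_q\|T\|.
\end{equation}

Now let $\rho(s):=c(1-4s^2)^4$ on $(-\frac12,\frac12)$, normalized by $\int\rho=1$. Put $\ph:=\rho^{1/p}$ and $\psi:=\rho^{1/q}$ on this interval and $0$ elsewhere. Then $\|\ph\|_p=\|\psi\|_q=1$, and $\Phi:=\ph*\psi$ is even with $\Phi(0)=1$. If $p\le2$ then $4/p\in[2,4]$, so that $\ph'$ is Lipschitz on $\R$ with an absolute constant and $\Phi''=\ph''*\psi$. If $p\ge2$, the same holds with $\ph$ and $\psi$ interchanged. For $f_l(z):=\Phi(z_l/r)$, Taylor's formula reads
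\[
f_l(z)-1=r^{-2}z_l^2\int_0^1(1-u)\,\Phi''(uz_l/r)\,du .
\]
Since $z_l^2\circ T=-\partial_l^2T$, an application of \eqref{eq:schur} to $\Phi''$ yields $\|f_l\circ T-T\|\le Cr^{-2}\|\partial_l^2T\|$. Each map $T\mapsto f_l\circ T$ is a contraction by \eqref{eq:schur}. Hence, for $f:=f_1\cdots f_d$,
\[
\|f\circ T-T\|\le Cr^{-2}\max_l\|\partial_l^2T\|.
\]
Finally, \eqref{eq:average} holds for this $f$ with $s\in\R^d$, $\ph_s(j):=\prod_l\ph(j_l/r-s_l)$ and $\psi_s$ defined likewise. Both $\ph_s$ and $\psi_s$ vanish outside $\{j:|j-rs|<r/2\}$. So H\"older's inequality gives $\|f\circ T\|\le\sup_F\|P_FTP_F\|$.
\end{proof}

\section{Establishing the error bounds}\label{sec:bounds}
We prove one-sided versions of \eqref{eq:R1}--\eqref{eq:R3}, which only involve $\delta_N(\cA,\cB)$. Theorem~\ref{thm:main} follows by interchanging $\cA$ and $\cB$. In this section, $M,\omega_1,\omega_2$ are as in the theorem and
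\[
r:=N/8,\qquad \delta>\delta_N(\cA,\cB),\qquad\eta:=\delta+\omega_2 .
\]
We may assume that $\delta_N(\cA,\cB)$ is finite, and we let $\delta$ decrease to it at the end.

\subsection{The norms}
\begin{proposition}\label{prop:norm}
It holds that $\|\cA\|\le\|\cB\|+C\eta$.
\end{proposition}
\begin{proof}
For $A\in\cA$, Lemmas~\ref{lem:smooth} and~\ref{lem:local} give
\[
\|A\|\le\|A^\flat\|+C\omega_2\le\sup_F\|P_FA^\flat P_F\|+C\omega_2\le\sup_F\|P_FAP_F\|+C\omega_2 .
\]
Each $P_FAP_F$ is a compression of an $N$-patch of $A$, so its norm is at most $\|\cB\|+\delta$.
\end{proof}

\subsection{The norms of the inverses}
\begin{proposition}\label{prop:inv}
If $\mu(\cB)>0$ then $\ \mu(\cB)\le\mu(\cA)+C\big(\eta+\omega_1^2/\mu(\cB)\big)$.
\end{proposition}
\begin{proof}
Let $c_0=c_0(d)>0$ be small. We may assume that $\eta,\omega_1\le c_0\mu(\cB)$, since otherwise the claim holds with $C=c_0^{-2}$. Replace every operator $T$ in $\cA$ and $\cB$ by $T^\flat$, keeping the values of $\delta,\omega_1,\omega_2$. By Lemma~\ref{lem:smooth}, this changes $\mu(\cA)$ and $\mu(\cB)$ by at most $C\omega_2$, and hence $\mu(\cB)$ by at most a factor of $2$. So it suffices to treat the new families. All operators now have bandwidth at most $r$, and $\beta:=1/\mu(\cB)$ satisfies $\eta\beta,\,\omega_1\beta\le2c_0$. Fix $A\in\cA$ and write $\Omega=\Omega_A$.

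\smallskip\noindent{\sl Step 1: local models.}
Let $k\in\Omega$ and $W:=k+[-N,N]^d$. There is a translate $B$ of a member of $\cB$ with
\[
\Omega_B\cap W=\Omega\cap W\qquad\text{and}\qquad\|P_WAP_W-P_WBP_W\|\le\delta .
\]
By scaling two fixed bump functions as in Lemma~\ref{lem:comm}, choose $\chi,\zeta$ with values in $[0,1]$ and
\[
\chi(j)=\begin{cases}1,&|j-k|\le r,\\0,&|j-k|\ge2r,\end{cases}\qquad
\zeta(j)=\begin{cases}1,&|j-k|\le3r,\\0,&|j-k|\ge4r.\end{cases}
\]
Functions supported in $W$ can be regarded as maps between $X_\Omega$ and $X_{\Omega_B}$ in either direction. The operators $K:=A\zeta-\zeta B$ and $\tilde K:=\zeta A-B\zeta$ have their entries in $W\times W$, and
\[
K=(P_WAP_W-P_WBP_W)\zeta+[B,\zeta],\qquad \tilde K=\zeta(P_WAP_W-P_WBP_W)-[B,\zeta].
\]
The bandwidth of $B$ gives $\zeta B\chi=B\chi$, that is, $[B,\zeta]\chi=0$. With Lemma~\ref{lem:comm} we get
\begin{equation}\label{eq:K}
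\|K\|,\|\tilde K\|\le\delta+C\omega_1,\qquad\|K\chi\|\le\delta,\qquad\|[\chi,B]\|\le C\omega_1 .
\end{equation}

\noindent{\sl Step 2: $A$ is invertible.}
Tile $\R^d$ by a grid of half-open cubes $Q$ of side $r$. In each cube that meets $\Omega$ pick $k_Q\in Q\cap\Omega$, and mark the corresponding objects from Step~1 by the index $Q$. Put
\[
R:=\sum_Q\zeta_QB_Q^{-1}P_Q,\qquad\tilde R:=\sum_QP_QB_Q^{-1}\zeta_Q .
\]
Since $\zeta_QP_Q=P_Q$,
\[
AR-I=\sum_QK_QB_Q^{-1}P_Q,\qquad\tilde RA-I=\sum_QP_QB_Q^{-1}\tilde K_Q .
\]
In all four sums, the term with index $Q$ has its entries in $W_Q\times W_Q$. The cubes split into $18^d$ classes, within each of which the $W_Q$ are disjoint. So each sum is a band operator whose norm is at most $18^d$ times the supremum of the norms of its terms. Therefore $\|R\|\le C\beta$, and both $AR-I$ and $\tilde RA-I$ have norm at most $C(\delta+\omega_1)\beta\le\frac12$ if $c_0$ is small. Thus $A$ is invertible, and $\alpha:=\|A^{-1}\|\le C\beta$.

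\smallskip\noindent{\sl Step 3: the inverses agree locally up to second order.}
Let $F\subseteq\Omega$ have diameter at most $r$, and apply Step~1 at some $k\in F$. Then $\chi=\zeta=1$ on $F$, and
\[
A^{-1}\zeta=\zeta B^{-1}-A^{-1}KB^{-1},\qquad
KB^{-1}\chi=K\chi B^{-1}+KB^{-1}[\chi,B]B^{-1}.
\]
By \eqref{eq:K} and $\omega_1\beta\le1$, the second identity gives $\|KB^{-1}\chi\|\le C(\delta\beta+\omega_1^2\beta^2)$. Compressing the first identity to $F$, we obtain
\begin{equation}\label{eq:locinv}
\|P_FA^{-1}P_F\|\le\beta+C\alpha(\delta\beta+\omega_1^2\beta^2).
\end{equation}

\noindent{\sl Step 4: from local to global.}
The map $\theta\mapsto(A^{-1})_\theta=(A_\theta)^{-1}$ is smooth, and
\[
\partial_l^2(A^{-1})=2A^{-1}(\partial_lA)A^{-1}(\partial_lA)A^{-1}-A^{-1}(\partial_l^2A)A^{-1}.
\]
By Lemma~\ref{lem:smooth}, this has norm at most $N^2(2\alpha^3\omega_1^2+\alpha^2\omega_2)$. Apply Lemma~\ref{lem:local} to $A^{-1}$ and use \eqref{eq:locinv} and $\alpha\le C\beta$. The result is
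\[
\alpha\le\beta+C\alpha(\eta\beta+\omega_1^2\beta^2).
\]
Division by $\alpha\beta$ gives $\mu(\cB)\le\mu(A)+C(\eta+\omega_1^2\beta)$. Take the infimum over $A\in\cA$.
\end{proof}

\subsection{The pseudospectra}
The {\sl modulus of complex convexity} of a Banach space $Z$ is the nondecreasing function
\[
h_Z(s):=\inf\Big\{\max_{\tau\in\R}\|x+e^{\ii\tau}y\|-1\ :\ \|x\|=1,\ \|y\|\ge s\Big\},\qquad s\ge0 .
\]
One calls $Z$ {\sl complex uniformly convex} if $h_Z(s)>0$ for all $s>0$. We put
\[
h:=\max\{h_{\ell^p(\Z^d,Y)},\,h_{\ell^q(\Z^d,Y^*)}\}.
\]
The following estimate is well known, cf.\ \cite{DGT}. We include the short proof.

\begin{lemma}\label{lem:hilbert}
If $Y$ is a Hilbert space then $h(s)\ge\sqrt{1+s^2/2}-1$, for every $p\in[1,\infty]$.
\end{lemma}
\begin{proof}
Let $\mathbb E$ denote the mean over $\tau\in[0,2\pi]$. For $b\in\C$ with $|b|\le1$, Parseval's identity for $(1+be^{\ii\tau})^{1/2}$ gives $\mathbb E|1+be^{\ii\tau}|\ge1+|b|^2/4$. By scaling and symmetry,
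\begin{equation}\label{eq:mean}
\mathbb E\|a+e^{\ii\tau}b\|\ge(\|a\|^2+\tfrac12\|b\|^2)^{1/2}
\end{equation}
for all $a,b\in\C$. This extends to $a,b\in Y$: split off the part $b^\perp$ of $b$ that is orthogonal to $a$, and apply Jensen's inequality to $t\mapsto(t^2+\|b^\perp\|^2)^{1/2}$.

Since $Y^*$ is a Hilbert space too, we may assume $p\le2$. For $x,y\in\ell^p(\Z^d,Y)$, Minkowski's inequality, \eqref{eq:mean} and the reverse Minkowski inequality in $\ell^{p/2}$ give
\[
\mathbb E\|x+e^{\ii\tau}y\|\ge\big\|(\|x_j\|^2+\tfrac12\|y_j\|^2)_j\big\|_{p/2}^{1/2}\ge(\|x\|^2+\tfrac12\|y\|^2)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:growth}
Let $\eps>0$ and $\varrho:=\dist(\lambda,\speps\cB)>0$. Then
\[
\mu(\cB-\lambda)\ \ge\ \eps\Big(1+h\Big(\frac{\varrho}{2(M+|\lambda|)}\Big)\Big).
\]
In particular, $\Speps\cB=\clos\speps\cB$ for every family $\cB$ if $h(s)>0$ for all $s>0$.
\end{lemma}
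\begin{proof}
Let $B\in\cB$ and $R:=(B-\lambda)^{-1}$. The resolvent of $B$ is bounded by $1/\eps$ on the closed disc of radius $\varrho$ around $\lambda$. Therefore
\[
R+\tfrac12\varrho e^{\ii\tau}R^2=\frac1{2\pi}\int_0^{2\pi}(B-\lambda-\varrho e^{\ii t})^{-1}\big(1+\cos(t-\tau)\big)\,dt
\]
has norm at most $1/\eps$ for all $\tau$. For a unit vector $x$ we have $\|R^2x\|\ge\|Rx\|/(M+|\lambda|)$, whence
\[
\frac1\eps\ \ge\ \max_\tau\|Rx+\tfrac12\varrho e^{\ii\tau}R^2x\|\ \ge\ \|Rx\|\Big(1+h_{\ell^p(\Z^d,Y)}\Big(\frac{\varrho}{2(M+|\lambda|)}\Big)\Big).
\]
As $R$ is band-dominated, the same argument applies to its transpose and the modulus of $\ell^q(\Z^d,Y^*)$. Take the supremum over $x$ and $B$.
\end{proof}

\begin{proposition}\label{prop:speps}
Let $Y$ be any Banach space, $\lambda\in\Speps\cA$ and $\varrho:=\dist(\lambda,\speps\cB)$. Then
\begin{equation}\label{eq:hbound}
h\Big(\frac\varrho{4M+2\eps}\Big)\ \le\ C\Big(\frac\eta\eps+\frac{\omega_1^2}{\eps^2}\Big).
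\end{equation}
If $Y$ is a Hilbert space then $\varrho\le C(M+\eps)(\sqrt{\eta/\eps}+\omega_1/\eps)$.
\end{proposition}
\begin{proof}
We may assume $\varrho>0$, so that $\mu(\cB-\lambda)\ge\eps\ge\mu(\cA-\lambda)$. Proposition~\ref{prop:inv}, applied to $\cA-\lambda$ and $\cB-\lambda$, gives $\mu(\cB-\lambda)\le\eps+C(\eta+\omega_1^2/\eps)$. Since $|\lambda|\le M+\eps$, comparison with Lemma~\ref{lem:growth} proves \eqref{eq:hbound}.

The set $\speps\cB$ contains the spectra of the members of $\cB$, and hence a point of modulus at most $M$. So $s:=\varrho/(4M+2\eps)\le\frac12$. For such $s$ and a Hilbert space $Y$, Lemma~\ref{lem:hilbert} gives $h(s)\ge s^2/5$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{The condition numbers}
For a family with $\mu(\cA)>0$ put $\kappa(\cA):=\|\cA\|/\mu(\cA)$. This can be larger than $\sup_{A\in\cA}\kappa(A)$. From \eqref{eq:R1}, \eqref{eq:R2} and $\mu(\cA)\le M$ we immediately get:

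\begin{corollary}\label{cor:kappa}
With the notations of Theorem~\ref{thm:main}, if $\mu(\cA),\mu(\cB)\ge\mu_0>0$ then
\[
|\kappa(\cA)-\kappa(\cB)|\ \le\ \frac{CM}{\mu_0^2}\Big(\eta+\frac{\omega_1^2}{\mu_0}\Big).
\]
\end{corollary}

\section{Sequences, subsequences and their stability indicators}\label{sec:seq}
\subsection{First: general sequences, $(A_n)\in\BDS$}
Let $A_n$ act on $\ell^p(\Omega_n,Y)$ with $\Omega_n=\{-n,\dots,n\}^d$. As in \cite{LSch}, $\BDS$ is the closure, in the norm $\sup_n\|A_n\|$, of the bounded sequences with uniformly bounded bandwidth. The {\sl finite section algebra} $\cS\subseteq\BDS$ is the closed algebra generated by the sequences $(P_nAP_n)$ with $A\in\BDO(\Z^d)$, where $P_n:=P_{\Omega_n}$. For $(A_n)\in\BDS$, approximation by banded sequences shows that
\begin{equation}\label{eq:unif}
\sup_n\omega_\nu(A_n,t)\to0\quad\text{as }t\to0,\qquad\nu=1,2.
\end{equation}
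We call $(A_n)$ {\sl rich} if the set of all entries of all $A_n$ is relatively compact in $L(Y)$. This is automatic if $\dim Y<\infty$.

Let $(A_n)\in\BDS$ be rich and let $g=(g_n)$ be a strictly increasing sequence in $\N$. A matrix $B$, indexed by a set containing $0$, is a {\sl stability indicator along $g$} if there are a subsequence $(n_l)$ of $g$ and points $k_l\in\Omega_{n_l}$ such that, for every $N$, the $N$-patch of $A_{n_l}$ at $k_l$ converges to the $N$-patch of $B$ at $0$. By \eqref{eq:finsupp}, the bounds on the norms, on the moduli and on $\|A_n-A_n^\flat\|$ pass to $B$. In particular, $B$ defines a band-dominated operator. Let $\cB_g$ be the family of these $B$, and write $\cB$ for it if $g_n=n$.

Apart from translations and trivial layers, $\cB$ is the set of layers of limit operators of $\oplus A_n$ used in \cite{LSch}. For $d=1$ and $(A_n)\in\cS$, that paper passes to a subset $\Stab(A_n)$. By \cite[Prop.~5.9]{LSch}, every member of $\cB$ is a translate or a limit operator of a member of $\Stab(A_n)$. So $\Delta_N(\cB,\Stab(A_n))=0$ for all $N$, and either set can be used in our bounds.

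\begin{lemma}\label{lem:patches}
Let $(A_n)\in\BDS$ be rich and put $\cA_n:=\{A_m:m\ge n\}$.

{\bf a)} For every $N$ we have $\Delta_N(\cA_n,\cB)\to0$ as $n\to\infty$.

{\bf b)} Every strictly increasing sequence in $\N$ has a subsequence $g$ with
\begin{equation}\label{eq:good}
\Delta_N(A_{g_n},\cB_g)\to0\quad\text{as }n\to\infty,\qquad\text{for every }N.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $N$ there are only finitely many possible index sets. By richness, the $N$-patches of all $A_n$ therefore lie in a compact metric space (with distances truncated at $1$). A diagonal argument over the radius shows that the $N$-patches of $\cB_g$ are exactly the partial limits of sequences of $N$-patches of $A_{g_n}$. Together with compactness, this gives a).

The nonempty closed subsets of a compact metric space form a compact space in the Hausdorff distance. By another diagonal argument we can choose $g$ such that, for every $N$, the set of $N$-patches of $A_{g_n}$ converges. Its limit is the set of partial limits just mentioned, which proves b).
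\end{proof}

We quote one known fact. For rich $(A_n)\in\BDS$, for all $p$ and $Y$, and for all $\lambda\in\C$,
\begin{equation}\label{eq:attained}
\sup_{B\in\cB}\|B\|\quad\text{and}\quad\inf_{B\in\cB}\mu(B-\lambda)\quad\text{are attained.}
\end{equation}
This goes back to \cite{LSei,HLS}; see \cite[Props.~4.2, 4.3 and \S8]{LSch}. It lets us write $\Speps\cB$ as $\bigcup_{B\in\cB}\Speps B$, and it plays no role in the error bounds.

\begin{corollary}\label{cor:limsup}
Let $(A_n)\in\BDS$ be rich.

{\bf a)} Formulas \eqref{eq:LS1} and \eqref{eq:LS2} hold. If $h(s)>0$ for all $s>0$ then \eqref{eq:LS3} holds as well.

{\bf b)} If $(A_n)$ is stable then the partial limits of $\kappa(A_n)$ are exactly the numbers $\kappa(\cB_g)$ with $g$ as in \eqref{eq:good}. In particular, $\limsup\kappa(A_n)=\max_g\|\cB_g\|/\mu(\cB_g)$ over these $g$.
\end{corollary}
\begin{proof}
a) Apply \eqref{eq:R1} and \eqref{eq:R2} to $\cA_n$ and $\cB$. Let $n\to\infty$ and then $N\to\infty$, using Lemma~\ref{lem:patches}~a) and \eqref{eq:unif}. Small values of $\mu_*$ do no harm: \eqref{eq:R2} implies $|\mu(\cA_n)-\mu(\cB)|\le C(\eta+\omega_1)$, because this is trivial for $\mu_*\le\omega_1$. So $\|\cA_n\|\to\|\cB\|$ and $\mu(\cA_n)\to\mu(\cB)$.

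If $h$ is positive then \eqref{eq:hbound}, used in both directions, gives $\dH(\Speps\cA_n,\Speps\cB)\to0$ in the same way. By Lemma~\ref{lem:growth}, $\Speps\cA_n=\clos\bigcup_{m\ge n}\Speps A_m$, and these compact sets decrease to $\limsup\Speps A_n$. Now use \eqref{eq:attained}.

b) The same argument shows $\|A_{g_n}\|\to\|\cB_g\|$ and $\mu(A_{g_n})\to\mu(\cB_g)>0$ under \eqref{eq:good}. By Lemma~\ref{lem:patches}~b), every partial limit of $\kappa(A_n)$ arises along such a $g$.
\end{proof}

Part b) carries the subsequence argument of \cite[Prop.~7.7]{LSch} from $\cS$ to $\BDS$. One has to maximize the whole quotient: separate maxima over $g$ can give a larger value, as \cite[Ex.~4.7\,b]{LSch} shows. We can now answer (Q4).

\begin{example}[\bf $\sup\kappa(B)$ need not be attained]\label{ex:kappa}
Work on $\ell^2(\Z)$. For $m\in\N$ put
\[
a_m:=\frac{m+1}{8m},\qquad D_m:=\diag\Big(2,\ I_m,\ \begin{pmatrix}a_m&1\\1&a_m\end{pmatrix}\Big),
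\]
where $I_m$ is the $m\times m$ identity. Let $A_n=P_nAP_n$ for the selfadjoint tridiagonal operator
\[
A:=\diag(\dots,1,1,D_{m_1},I_1,D_{m_2},I_2,D_{m_3},I_3,\dots),
\]
where every $m\in\N$ occurs infinitely often in $(m_l)$. The $2\times2$ blocks and their limits have singular values in $[\frac34,\frac54]$. So $\kappa(B)\le\frac83$ for every indicator $B$ that does not end in a cut through such a block. Up to translation, the remaining indicators are
\[
\diag(\dots,1,1,2,I_m,a_m),\quad m\in\N,\qquad\text{and}\qquad\diag(\dots,1,1,\tfrac18).
\]
Their condition numbers are $16m/(m+1)$ and $8$. The supremum is $16$ and is not attained.
\end{example}

\subsection{Now: rates in $n$ for pure finite sections}
No rate in terms of $n$ alone can hold on all of $\BDS$, as the sequences $(1+\delta_n)P_n$ with $\delta_n\to0$ show. Such rates do hold if the patches recur quickly. Call $A\in\BDO(\Z)$ {\sl linearly repetitive} if there is a $\Lambda$ such that, for every $N$, each $N$-patch of $A$ occurs within each interval of length $\Lambda N$. This includes periodic operators and the Fibonacci Hamiltonian with any complex coupling constant.

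\begin{corollary}\label{cor:rates}
Let $p\in[1,\infty]$, let $A$ be a linearly repetitive band operator on $\ell^p(\Z,Y)$, and put $A_n:=P_nAP_n$ and $\cH_n:=\{A|_{-n..},A|_{..n}\}$. Then $\|A_n\|=\|A\|+O(n^{-2})$. Along every set of indices $n$ on which $\mu(\cH_n)$ is bounded away from zero,
\[
\|A_n^{-1}\|=\max_{B\in\cH_n}\|B^{-1}\|+O(n^{-2}),\qquad
\kappa(A_n)=\|A\|\max_{B\in\cH_n}\|B^{-1}\|+O(n^{-2}).
\]
If $Y$ is a Hilbert space then $\dH(\Speps A_n,\Speps\cH_n)=O(1/(\eps n))$, uniformly in $\eps\in(0,1]$.
\end{corollary}
\begin{proof}
Let $\Lambda\ge1$, $n\ge\Lambda$ and $N:=\lfloor n/\Lambda\rfloor$. The $N$-patches of $A_n$ and $A|_{-n..}$ coincide at all $k\in\{-n,\dots,0\}$. Those of $A_n$ and $A|_{..n}$ coincide at all $k\in\{0,\dots,n\}$. Every other $N$-patch of $\cH_n$ is a patch of $A$ and hence occurs in $A_n$. So $\Delta_N(A_n,\cH_n)=0$. Moreover $\|\cH_n\|=\|A\|$, by repetitivity and \eqref{eq:finsupp}. Apply \eqref{eq:band} and Corollary~\ref{cor:kappa}.
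\end{proof}

Since every patch of $A$ recurs in both directions, the two members of $\cH_n$ are translates of stability indicators. If $A$ has period $m$, they depend only on $n$ modulo $m$, up to translation. The corollary then gives the rate of convergence along each residue class.

\section{Can the rates be improved?}\label{sec:sharp}
Example~\ref{ex:Laurent} dealt with \eqref{eq:R1} and with the term $\omega_2$ in \eqref{eq:R2}. We now perturb Example~\ref{ex:hole} so that the contributions of $\Delta_N$ and $\omega_1$ appear at the same time.

Let $0<\eps\le\frac14$ and $0\le\delta_n\le\eps$ with $\delta_n\to0$. With $V$ and $\cB$ as in that example, put
\[
A_n:=P_n\big(V-(1-\eps-\delta_n)S\big)P_n,\qquad n\in3\N .
\]
For $N=n-2$ we have $\Delta_N(A_n,\cB)\le\delta_n$, $\omega_1\le1/N$, $\omega_2\le1/N^2$ and $M=2$. So the following lower bounds agree with the upper bounds \eqref{eq:R2} and \eqref{eq:R3} up to a factor that only depends on $p$.

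\begin{proposition}\label{prop:sharp}
For $1<p<\infty$ there is a $c=c(p)>0$ such that, for all $\eps$ and $(\delta_n)$ as above and all sufficiently large $n\in3\N$,
\[
\mu(A_n)-\mu(\cB)\ge\delta_n+\frac c{\eps n^2},\qquad
\dH(\Speps A_n,\Speps\cB)\ge c\Big(\sqrt{\frac{\delta_n}\eps}+\frac1{\eps n}\Big).
\]
\end{proposition}
\begin{proof}
In this proof, $c$ and $C$ denote positive constants that only depend on $p$. Let $n\ge1/\eps$ and
\[
\tilde\eps:=\eps+\delta_n\le\tfrac12,\qquad t:=1-\tilde\eps,\qquad G:=\tilde\eps\,(I-tS)^{-1},\qquad G_n:=P_nGP_n .
\]
Then $G$ is a contraction on $\ell^1$, $\ell^2$ and $\ell^\infty$. By triangularity, $G_n/\tilde\eps$ is the inverse of $P_n(I-tS)P_n$. Let $b$ be a real $3$-periodic sequence with mean zero, and put $\tilde b_j:=b_{j-1}$ and $\beta:=\|b\|_\infty$.

\smallskip\noindent{\sl Step 1: a weighted estimate on $\ell^2$.}
Let $x\in\ell^2$ be a unit vector supported in $\{-n,\dots,n\}$, with Fourier transform $\hat x$. With $u(\theta):=|1-e^{\ii\theta}|^2$ we have $|1-te^{\ii\theta}|^2=\tilde\eps^2+tu$, so that
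\[
E:=1-\|Gx\|_2^2\ \ge\ \int_{-\pi}^\pi\frac{u}{2\tilde\eps^2+u}\,|\hat x|^2\,\frac{d\theta}{2\pi}.
\]
Put $L:=2n+1$. Since $|\hat x|^2\le L$, at least half of the mass of $|\hat x|^2$ lies in $|\theta|\ge\pi/(2L)$, where $u\ge L^{-2}$. Hence $E\ge c(\eps n)^{-2}$. Let $x_0$ be the part of $x$ with frequencies $|\theta|<\pi/3$. As $u\ge1$ at the other frequencies, $\|x-x_0\|_2^2\le\frac32E$.

For $\beta\le1$, expansion of the exponentials gives
\[
\|e^{-b}Ge^{\tilde b}x\|_2^2\le1-E+2|\langle Hx,x\rangle|+C\beta^2,\qquad H:=G^*(G\tilde b-bG),
\]
with the inner product and adjoint of $\ell^2$. Both $b$ and $\tilde b$ are linear combinations of $e^{\pm2\pi\ii j/3}$. So $H$ shifts frequencies by $\pm2\pi/3$, and $\langle Hx_0,x_0\rangle=0$. Since $\|H\|\le2\beta$, it follows that $|\langle Hx,x\rangle|\le C\beta\sqrt E\le E/4+C\beta^2$. Therefore
\begin{equation}\label{eq:l2}
\|e^{-b}G_ne^{\tilde b}\|_{\ell^2\to\ell^2}^2\le1-c(\eps n)^{-2}+C\beta^2 .
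\end{equation}

\noindent{\sl Step 2: passing to $\ell^p$.}
Put $\vartheta:=2\min\{1/p,1/q\}\in(0,1]$ and suppose $\beta\le\vartheta$. The analytic matrix function $z\mapsto e^{-zb/\vartheta}G_ne^{z\tilde b/\vartheta}$ is bounded on the strip $0\le{\rm Re}\,z\le1$. For ${\rm Re}\,z=0$ its values are contractions on $\ell^1$ and $\ell^\infty$. For ${\rm Re}\,z=1$ they satisfy \eqref{eq:l2} with $\beta/\vartheta$ in place of $\beta$. Stein's interpolation theorem \cite{Stein} at $z=\vartheta$, followed by Bernoulli's inequality, gives
\begin{equation}\label{eq:lp}
\|e^{-b}G_ne^{\tilde b}\|_{\ell^p\to\ell^p}^{-1}\ge\big(1-c(\eps n)^{-2}+C\beta^2\big)^{-\vartheta/2}\ge1+c(\eps n)^{-2}-C\beta^2 .
\end{equation}

\noindent{\sl Step 3: the resolvent.}
For $|\lambda|\le\frac12$ put $v_j:=\log|e^{2\pi\ii j/3}-\lambda|$. Unimodular diagonal factors turn the bidiagonal matrix $A_n-\lambda$ into $P_n(e^v-tS)P_n$. The mean of $v$ is $\bar v=\frac13\log|1-\lambda^3|=O(|\lambda|^3)$. We can write $v-\bar v=b-\tilde b$ with $b$ as above and $\beta\le C|\lambda|$. Then
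\[
e^{v-\bar v}-tS=e^{-\tilde b}(I-tS)e^{b}\qquad\text{and}\qquad\|e^v-e^{v-\bar v}\|_\infty\le C|\lambda|^3 .
\]
By \eqref{eq:lp}, for $|\lambda|\le\min\{c,\eps\}$,
\[
\mu(A_n-\lambda)\ \ge\ \tilde\eps\Big(1+\frac c{(\eps n)^2}-C|\lambda|^2\Big)-C|\lambda|^3
\ \ge\ \eps+\delta_n+\frac c{\eps n^2}-C\eps|\lambda|^2 .
\]
For $\lambda=0$ this is the first claim. For large $n$ it also shows that $\Speps A_n$ misses a disc of radius $c(\sqrt{\delta_n/\eps}+1/(\eps n))$ around $0$. Since $0\in\Speps\cB$, the second claim follows.
\end{proof}

\section{$\ell^p(\Z^d,Y)$: for which $Y$ does the pseudospectral formula hold?}\label{sec:Y}
In \cite[\S8.2]{LSch}, formula \eqref{eq:LS3} is extended to infinite-dimensional $Y$ for $p<\infty$, under a convexity assumption on $Y$. For $p=\infty$, the relevant assumption concerns $Y^*$.

\begin{theorem}\label{thm:Y}
Consider the condition
\begin{equation}\label{eq:cond}
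\begin{array}{l}
p<\infty\text{ and $Y$ is complex uniformly convex, \ or}\\
p>1\text{ and $Y^*$ is complex uniformly convex.}
\end{array}
\end{equation}

{\bf a)} Under \eqref{eq:cond}, formula \eqref{eq:LS3} holds for all rich $(A_n)\in\BDS$ and all $\eps>0$.

{\bf b)} Let $d=1$, $p\in\{1,\infty\}$ and $\dim Y<\infty$. If \eqref{eq:cond} fails then \eqref{eq:LS3} fails for some $(A_n)\in\cS$ and some $\eps>0$.
\end{theorem}

For example, \eqref{eq:LS3} holds for rich sequences on $\ell^\infty(\Z^d,L^s[0,1])$ with $1<s\le\infty$. It fails on $\ell^\infty(\Z,Y)$ for $Y=(\C^2,\|\cdot\|_1)$, although this $Y$ is complex uniformly convex. In particular, for $p\in\{1,\infty\}$ the assumption $\dim Y<\infty$, which is treated as sufficient in \cite[\S8.2]{LSch}, has to be supplemented by a condition on the norm of $Y$. We do not claim that \eqref{eq:cond} is necessary when $1<p<\infty$ or $\dim Y=\infty$.

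\begin{proof}
{\bf a)} If a Banach space $Z$ is complex uniformly convex then so is $\ell^s(\Z^d,Z)$ for $1\le s<\infty$. Indeed, complex uniform convexity is equivalent to uniform PL-convexity \cite{Dil}, and the latter passes from $Z$ to $L^s(Z)$ \cite{DGT}. So \eqref{eq:cond} implies that $h$ is positive on $(0,\infty)$, and Corollary~\ref{cor:limsup}~a) applies.

\smallskip
{\bf b)} Transposition preserves pseudospectra, membership in $\cS$ and the formation of indicators. So it suffices to treat $p=1$. Then $Y$ is not complex uniformly convex. By compactness there are $u,v\in Y$ with
\begin{equation}\label{eq:flat}
\|u\|=1,\qquad v\ne0,\qquad\|u+zv\|\le1\quad\text{for all }|z|\le1 .
\end{equation}
These vectors are linearly independent. Extend them to a basis $y_1=u,\ y_2=v,\dots,y_m$ of $Y$. By a {\sl basis vector} of $\ell^1(\Z,Y)$ we mean a copy of some $y_l$ at a single site.

\smallskip\noindent{\sl The sequence.}
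For each $l\in\{1,\dots,m\}$, let $e$ be the copy of $y_l$ at site $0$, and let $u_s,v_s$ be the copies of $u,v$ at site $l+sm$, $s\ge0$. We suppress $l$ in this notation. Arrange these vectors in $m$ disjoint chains
\[
\cdots\to u_2\to u_1\to e\to u_0\to v_0\to v_1\to v_2\to\cdots .
\]
Let $\gamma\in(0,\frac12]$, to be fixed below. Define $\Pi$ by $\Pi e:=u_0$ in each chain, by sending every other chain vector to $\gamma$ times its successor, and by multiplying the remaining basis vectors by $\gamma$. Both $\Pi$ and $\Pi^{-1}$ are band operators. Define $K\in\BDO(\Z)$ by $Ku_0:=\sum_{s\ge1}2^{-s}u_s$ in each chain and by $K=0$ on all other basis vectors. Put $K_n:=P_nKP_n$. Then $K^2=0$ and $K_n^2=0$.

For $n\ge2m$, let $L\ge1$ be the largest $s$ with $l+sm\le n$. Define $\Pi_n$ on the sites $-n,\dots,n$ like $\Pi$, but close each chain to a cycle by $\Pi_nv_L:=\gamma u_L$. Then
\[
\Pi_n^{-1}=P_n\Pi^{-1}P_n+\big(P_n-(P_nS^{-m}P_n)(P_nS^mP_n)\big)(P_nDP_n).
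\]
Here $D$ acts at every site by $u\mapsto\gamma^{-1}v$ and $y_2,\dots,y_m\mapsto0$, and the large bracket is the projection onto the last $m$ sites. Using the right-hand side also for $n<2m$, we obtain a sequence in $\cS$,
\[
A_n:=(P_n+K_n)\,\Pi_n^{-1}(P_n-K_n).
\]
Its pointwise limit $A:=(I+K)\Pi^{-1}(I-K)$ is one of its stability indicators.

\smallskip\noindent{\sl The limit.}
Put $\Gamma:=\max\{\sum_l|c_l|:\|\sum_lc_ly_l\|=1\}\ge1$ and $\eps:=1/(2\Gamma)$. The $m$ vectors $A^{-1}e=\sum_{s\ge0}2^{-s}u_s$ have norm $2$ and disjoint supports. Hence $\|A^{-1}\|\ge2\Gamma$, that is, $0\in\Speps A$.

\smallskip\noindent{\sl The finite matrices.}
Let $n\ge2m$ and $|\lambda|\le1$. The $\ell^1$-norm of the coefficients with respect to the basis vectors is equivalent to the given norm, uniformly in $n$. In that norm, $K_n$ and $\Pi_n$ are contractions and $\Pi_n^2$ has norm at most $\frac12$. So
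\[
(A_n-\lambda)^{-1}=(P_n+K_n)\sum_{k\ge0}\lambda^k\Pi_n^{k+1}(P_n-K_n).
\]
Below, $C_Y$ only depends on $Y$ and its basis. If $x$ vanishes at site $0$ then so does $(P_n-K_n)x$, and the first application of $\Pi_n$ produces a factor $\gamma$. Thus $\|(A_n-\lambda)^{-1}x\|\le C_Y\gamma\|x\|$ for such $x$. For the vectors at site $0$, separating the terms with $k\le L+1$ gives
\[
(A_n-\lambda)^{-1}e=\sum_{s=0}^L\big(2^{-s}u_s+(\gamma\lambda)^{s+1}v_s\big)+f,\qquad\|f\|\le C_Y\gamma^{L+2}.
\]
Fix $\gamma$ with $C_Y\gamma\le1$. By \eqref{eq:flat}, the $s$-th summand has norm at most $2^{-s}$, so that
\[
\|(A_n-\lambda)^{-1}e\|\le2-2^{-L}+2^{-L-1}\le2-2^{-n-1}.
\]
The norm of an operator on an $\ell^1$-sum is the supremum of the norms of its restrictions to the single sites. Consequently,
\[
\|(A_n-\lambda)^{-1}\|\le\max\{1,\ (2-2^{-n-1})\Gamma\}<1/\eps .
\]
So $\Speps A_n$ misses the closed unit disc for all $n\ge2m$. Hence $0\notin\limsup\Speps A_n$, although $0\in\Speps A$.
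\end{proof}

\end{document}
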